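# Minimax Model Learning Without the Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a direct proof of the main theorem of Voloshin, Jiang and Yue (2021), which bounds the off-policy evaluation error of a learned transition model by its minimax loss. After substituting the definitions, the loss is a difference of two sums over one array. Everything cancels except one row and one column, and these are the two returns being compared. The argument needs no Bellman equation, occupancy recursion or operator inverse. It gives the full theorem on general state and action spaces, under either realizability condition. The off-policy optimization guarantee follows from it.

## 1 Introduction

This note concerns the guarantee behind Minimax Model Learning (MML), a method of Voloshin et al. (2021) for fitting a simulator to batch data. MML chooses the model whose worst-case loss over importance weights and value functions is smallest. Its main theorem (their Theorem 3.1) says that this loss controls the error of evaluating a policy in the simulator.

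The theorem rests on a well-known formula for the difference between a policy's returns in two models, the exact form of the simulation lemma (Kearns and Singh, 2002). Several short proofs of this formula exist (Luo et al., 2019; Agarwal et al., 2020; Jiang and Huang, 2020; Dann et al., 2026). Each has two stages: establish a one-step relation, then solve it or sum it over time. Yet the quantities in the theorem are already sums over time. This suggests a question: *"Can the guarantee be read off from the definitions alone?"*

We show that it can. Our proof (1) has no auxiliary lemma, (2) uses one cancellation in an absolutely convergent series, and (3) treats both realizability conditions with the same calculation. It borrows the idea of rollouts that switch models partway from Luo et al. (2019), who build on Kakade and Langford (2002). The theorem and the formula are not ours. The contribution is the simpler route to them.

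## 2 Preliminaries

Fix measurable state and action spaces $\mathcal S,\mathcal A$, an initial distribution $d_0$, and a discount factor $\gamma\in[0,1)$. Let $r(s,a)$ be the mean reward, with $|r|\le R_{\max}$.

A model $P$ is a probability kernel from $\mathcal S\times\mathcal A$ to $\mathcal S$. We view a policy $\pi$ as the kernel taking $s$ to $(s,a)$ with $a\sim\pi(\cdot|s)$. Products are written as for matrices, with measures on the left and functions on the right. For example, $(PV)(s,a)=E_{s'\sim P(\cdot|s,a)}[V(s')]$, and $\pi P$ is one step from state to state.

The return, value function and unnormalized discounted occupancy of $\pi$ in $P$ are

$$
J(\pi,P)=\sum_{t\ge0}\gamma^t d_0(\pi P)^t\pi r,\qquad
V^P_\pi=\sum_{j\ge0}\gamma^j(\pi P)^j\pi r,\qquad
d^P_\pi=\sum_{i\ge0}\gamma^i d_0(\pi P)^i\pi. \tag{1}
$$

The true model is $P^*$. The data consist of transitions with $(s,a)\sim D_{\pi_b}$ and $s'\sim P^*(\cdot|s,a)$. We write $w^P_\pi$ for the density of $d^P_\pi$ with respect to $D_{\pi_b}$, when it exists. The classes $\mathcal W$, $\mathcal V$ and $\mathcal P$ contain candidate weights, value functions and models.

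**Note.** The derivation is in Section 3.1, and the Appendix collects the formal proofs.

## 3 MML for Off-Policy Evaluation (OPE)

### 3.1 Direct Derivation

**Model-Based OPE.** The task is to estimate $J(\pi,P^*)$ by $J(\pi,P)$ for a model $P$ chosen from the data. Voloshin et al. make the choice as follows.

**Definition 3.1 (MML).** Let

$$
\mathcal L(w,V,P)=E_{(s,a)\sim D_{\pi_b},\,s'\sim P^*(\cdot|s,a)}\big[w(s,a)\big((PV)(s,a)-V(s')\big)\big],
$$

$$
\widehat P\in\arg\min_{P\in\mathcal P}\ \max_{w\in\mathcal W,\,V\in\mathcal V}|\mathcal L(w,V,P)|.
$$

As in the original, this presupposes that the expectations and the minimizer exist. The maximum may be read as a supremum.

**Derivation.** Take any two models $P$ and $Q$. Run $\pi$ for $i$ steps in $Q$, then for $j$ steps in $P$, and record the expected discounted reward at that moment:

$$
c_{i,j}=\gamma^{i+j}\,d_0(\pi Q)^i(\pi P)^j\pi r .
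$$

Since $|c_{i,j}|\le R_{\max}\gamma^{i+j}$, this array can be summed in any order. Substituting (1) gives

$$
\boxed{\;
\gamma\, d^Q_\pi(P-Q)V^P_\pi
=\sum_{i,j\ge0}c_{i,j+1}-\sum_{i,j\ge0}c_{i+1,j}
=\sum_{j\ge0}c_{0,j}-\sum_{i\ge0}c_{i,0}
=J(\pi,P)-J(\pi,Q).\;} \tag{2}
$$

The first equality multiplies out the two series: the factor $P$ adds one step in $P$, and the factor $Q$ adds one step in $Q$. The second holds because one sum is the whole array without column $0$, while the other is the whole array without row $0$. The third is the definition of $J$.

$$
\begin{array}{c|ccccc}
 & j=0 & 1 & 2 & 3 & \cdots\\ \hline
i=0 & 0 & +1 & +1 & +1 & \cdots\\
1 & -1 & 0 & 0 & 0 & \cdots\\
2 & -1 & 0 & 0 & 0 & \cdots\\
\vdots & \vdots & \vdots & \vdots & \vdots & \ddots
\end{array}
$$

*Figure 1: The net coefficient of $c_{i,j}$ in Eq. (2). Every rollout that uses both models cancels.*

When one of the two models is $P^*$, the left side of (2) is $\pm\gamma$ times a value of the MML loss. The original assumption says that the maximizer is allowed to pick this value.

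**Assumption 1 (Realizability).** For the given $\pi$ and each $P\in\mathcal P$, at least one of the pairs $(w^{P^*}_\pi,V^P_\pi)$ and $(w^P_\pi,V^{P^*}_\pi)$ lies in $\mathcal W\times\mathcal V$.

This is Assumption 2 of Voloshin et al. It includes the existence of the density in that pair, which is the role of their support assumption.

**Theorem 3.1 (MML & OPE; Voloshin et al., 2021).** *If Assumption 1 holds, then*

$$
|J(\pi,\widehat P)-J(\pi,P^*)|\le\gamma\min_{P\in\mathcal P}\ \max_{w\in\mathcal W,\,V\in\mathcal V}|\mathcal L(w,V,P)|.
$$

**Remark 3.2.** The constant $\gamma$ cannot be reduced. By (2), equality holds when $\mathcal P=\{P\}$, $\mathcal W=\{w^{P^*}_\pi\}$ and $\mathcal V=\{V^P_\pi\}$.

**Remark 3.3.** The original proof ends by bounding the worst-case loss of an arbitrary $P$ by the minimax loss. That step is valid only for a minimizer, so we take $P=\widehat P$. The statement is unaffected.

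### 3.2 Interpretation and Verifiability

The weight $w^{P^*}_\pi$ describes a past spent in the real environment, and $V^P_\pi$ describes a future spent in the simulator. The loss joins them by one transition, counted positively if it is simulated and negatively if it is real. A rollout containing both kinds of step is therefore counted twice, with opposite signs: once at its first simulated step and once at its last real step. Only the fully simulated and fully real rollouts survive.

The proof uses Assumption 1 only at $P=\widehat P$. As Voloshin et al. observe, its model-dependent part can therefore be checked after training.

### 3.3 Comparison to Existing Proofs

The original proof uses two chains of eleven equalities, but much of that length is notation and repetition. A fairer comparison starts every proof from the definitions (1) and asks what it must establish on the way to (2).

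| Proof | Established first | Then |
|---|---|---|
| Voloshin et al. (2021); more compactly, the evaluation error lemma of Jiang and Huang (2020) applied to the model's action-value function | Bellman equation and occupancy recursion | Integrate one against the occupancy and the other against the value function, and combine |
| Agarwal et al. (2020), "Componentwise bounds" lemma | $I-\gamma P^\pi$ is invertible, and its inverse produces values and occupancies | Factor a difference of inverses |
| Dann et al. (2026), proof of Lemma 12 | A recursion for the difference of value functions | Unroll it over the infinite horizon |
| Luo et al. (2019), Lemma 4.3 | A formula for the difference of consecutive hybrid returns | Telescope and identify the limit |
| This note | No intermediate identity | Multiply out and cancel |

Our proof is simpler in that it drops the first stage. Its only analytic input is the geometric bound that makes (1) converge. The saving is modest, since the best earlier proofs also take only a few lines once their first stage is granted.

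## 4 Off-Policy Optimization (OPO)

**Model-Based OPO.** Let $\pi^*$ maximize $J(\cdot,P^*)$ and let $\widehat\pi$ maximize $J(\cdot,\widehat P)$ over the same policy class. The standard reduction, also used by Voloshin et al., applies the OPE bound to each of them.

**Theorem 4.1 (MML & OPO; Voloshin et al., 2021).** *Suppose the condition in Assumption 1 holds at $P=\widehat P$ for both $\pi^*$ and $\widehat\pi$. Then*

$$
0\le J(\pi^*,P^*)-J(\widehat\pi,P^*)\le2\gamma\min_{P\in\mathcal P}\ \max_{w\in\mathcal W,\,V\in\mathcal V}|\mathcal L(w,V,P)|.
$$

Each of the two alternative hypotheses of their Theorem 4.1 implies this one.

## 5 Scenarios & Considerations

One might suspect that (2) uses the Bellman equation implicitly. As a check, we replace $\gamma^t$ by general time weights, for which the usual stationary Bellman equation fails. The cancellation is unchanged.

**Proposition 5.1 (General Discounting).** *Let $\lambda_t\ge0$ satisfy $\sum_{t\ge0}(t+1)\lambda_t<\infty$, and put $J_\lambda(\pi,P)=\sum_{t\ge0}\lambda_t\,d_0(\pi P)^t\pi r$. Suppose each $d_0(\pi P^*)^i\pi$ has a density $w_i$ with respect to $D_{\pi_b}$, and let $v_j=(\pi P)^j\pi r$. Then*

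$$
J_\lambda(\pi,P)-J_\lambda(\pi,P^*)=\sum_{i,j\ge0}\lambda_{i+j+1}\,\mathcal L(w_i,v_j,P).
$$

This covers finite horizons, for example. A recursive proof can also reach it by introducing time-dependent value functions.

## 6 Other Related Work

**Telescoping.** The closest argument is that of Luo et al. (2019), whose hybrid returns are sums of entries of our array. Working with the entries themselves removes the need for their one-step formula and limit. On each antidiagonal, our cancellation is the classical identity $A^n-B^n=\sum_{i+j=n-1}B^i(A-B)A^j$. Algebraically, (2) is thus the power-series form of the resolvent identity used by Agarwal et al. (2020). We do not know of a source that presents the proof this way, although so elementary a calculation may be folklore.

**Simulation Bounds.** Lobel and Parr (2024) also work with the series for the value function in place of its recursion. They obtain a tight total variation bound rather than an identity. Dong et al. (2023) take the identity (2) as given and use it to analyze a variant of MML under local misspecification.

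## 7 Discussion and Future Work

The MML guarantee comes down to the cancellation in Figure 1, followed by a change of measure. We have treated the population guarantees and left the original finite-sample analysis untouched. Proposition 5.1 suggests studying minimax model losses for other time preferences.

## Appendix A: OPE

*Proof of Theorem 3.1.* In the loss, average over $s'$ and absorb the density into $D_{\pi_b}$. Then apply (2), with $(P,Q)=(\widehat P,P^*)$ or $(P^*,\widehat P)$ according to which pair Assumption 1 supplies at $\widehat P$:

$$
\begin{aligned}
\gamma\mathcal L(w^{P^*}_\pi,V^{\widehat P}_\pi,\widehat P)
&=\gamma\,d^{P^*}_\pi(\widehat P-P^*)V^{\widehat P}_\pi
=J(\pi,\widehat P)-J(\pi,P^*),\\
\gamma\mathcal L(w^{\widehat P}_\pi,V^{P^*}_\pi,\widehat P)
&=-\gamma\,d^{\widehat P}_\pi(P^*-\widehat P)V^{P^*}_\pi
=J(\pi,\widehat P)-J(\pi,P^*).
\end{aligned}
$$

All integrals converge absolutely, because value functions are bounded and occupancies have finite mass. In either case the error is at most $\gamma\max_{w,V}|\mathcal L(w,V,\widehat P)|$ in absolute value. By the choice of $\widehat P$, this is the stated bound. ∎

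## Appendix B: OPO

*Proof of Theorem 4.1.* Let $\varepsilon=\gamma\min_P\max_{w,V}|\mathcal L(w,V,P)|$. Appendix A applies to both $\pi^*$ and $\widehat\pi$. Together with the optimality of each policy in its own model, it gives

$$
J(\widehat\pi,P^*)\le J(\pi^*,P^*)\le J(\pi^*,\widehat P)+\varepsilon\le J(\widehat\pi,\widehat P)+\varepsilon\le J(\widehat\pi,P^*)+2\varepsilon. \qquad ∎
$$

## Appendix C: Scenarios & Considerations

*Proof of Proposition 5.1.* Set $c_{i,j}=\lambda_{i+j}\,d_0(\pi P^*)^i(\pi P)^j\pi r$. Then $\sum_{i,j}|c_{i,j}|\le R_{\max}\sum_t(t+1)\lambda_t<\infty$, and

$$
\lambda_{i+j+1}\mathcal L(w_i,v_j,P)
=\lambda_{i+j+1}\,d_0(\pi P^*)^i\pi\,(P-P^*)(\pi P)^j\pi r
=c_{i,j+1}-c_{i+1,j}.
$$

Summing over $i,j\ge0$ leaves $\sum_jc_{0,j}-\sum_ic_{i,0}=J_\lambda(\pi,P)-J_\lambda(\pi,P^*)$. ∎
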